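# Regularized optimal transport at lightspeed: what scalar and entrywise stepsizes can achieve

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of the proximal operator of a convex regularizer are needed to solve an $m\times n$ optimal transport problem, $m\le n$, to accuracy $\epsilon$ in the objective plus an $\ell_1$ penalty on the marginals. We give a method with one stepsize per entry that needs $O(\epsilon^{-1}\log m)$ evaluations for every non-negative cost and every closed, convex, sparsity promoting regularizer. No smoothness, separability or Lipschitz assumption is made. Neither ingredient can be dropped. With scalar stepsizes, or with entrywise stepsizes and general convex regularizers, every deterministic method needs $\Omega(\sqrt m/\epsilon)$ evaluations, and Douglas-Rachford splitting attains this order for uniform marginals. The lower bounds hold for small $\epsilon$, $m\ge12$ and $n\ge m/\epsilon^2$, where our method is optimal among deterministic methods up to the factor $\log m$. On square problems they give $\Omega(\sqrt n)$. The scalar bound extends to randomized methods when $n\ge(\sqrt m/\epsilon)^7$.

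## 1 Introduction

Optimal transport (OT) owes much of its role in machine learning to the Sinkhorn algorithm [3]. Its iterations are cheap and parallel, and their number grows only logarithmically with the size of the problem [4]. Many applications, however, call for regularizers other than entropy, such as the group lasso in domain adaptation [5] or a quadratic penalty [6]. They lead to the problem

$$
\underset{X\in\mathbb R_+^{m\times n}}{\text{minimize}}\ \ \langle C,X\rangle+h(X)\qquad\text{subject to}\quad X\mathbf 1_n=p,\ \ X^\top\mathbf 1_m=q. \tag{1}
$$

Here $C\ge0$, the marginals $p,q$ are positive probability vectors, and $m\le n$.

Lindbäck, Wang and Johansson [1] asked for one framework that treats general regularizers with the computational qualities of Sinkhorn. They introduced the class of sparsity promoting regularizers and a Douglas-Rachford method, RDROT, which uses $h$ only through its proximal operator. RDROT has cheap iterations and an $O(1/\epsilon)$ iteration bound, but the constant in this bound grows polynomially with the size of the problem.

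We show that this growth cannot be removed by any method that uses the usual proximal operator. It does disappear, up to a logarithm, once each entry of the plan has its own stepsize. The reason is the sparsity promoting property itself, which was used in [1] to make an iteration cheap and turns out to control the number of iterations as well.

### 1.1 Contributions

- We give a primal-dual method with entrywise stepsizes that reaches accuracy $\epsilon$, in the sense of (2) below, after $\lceil(1+15\ln m)/\epsilon\rceil$ proximal evaluations. This holds for all marginals and all closed, convex, sparsity promoting regularizers, including extended-valued ones (Theorem 1).
- We prove that deterministic methods with scalar stepsizes need $\Omega(\min\{n,\sqrt m/\epsilon\})$ evaluations on this class. For uniform marginals and small $\epsilon\ge\sqrt m/n$, suitably tuned and averaged RDROT is therefore optimal among them up to an absolute constant. For randomized and parallel methods the bound is $\Omega(\min\{n^{1/7},\sqrt m/\epsilon\})$ rounds (Theorem 2).
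- We prove that deterministic methods with entrywise stepsizes need $\Omega(\min\{\sqrt n,\sqrt m/\epsilon\})$ evaluations for general convex regularizers, and $\Omega(\min\{\sqrt n,1/\epsilon\})$ for sparsity promoting ones (Theorem 3).

The lower bounds assume that $m\ge12$ and that $\epsilon$ is below an absolute constant. For deterministic methods, uniform marginals and $n\ge m/\epsilon^2$, the worst-case number of evaluations is thus as follows.

| | Scalar stepsizes | Entrywise stepsizes |
|---|---|---|
| Convex $h$ | $\Theta(\sqrt m/\epsilon)$ | $\Theta(\sqrt m/\epsilon)$ |
| Convex, sparsity promoting $h$ | $\Theta(\sqrt m/\epsilon)$ | $\Omega(1/\epsilon)$ and $O(\epsilon^{-1}\log m)$ |

### 1.2 Related Work

The closest work is RDROT [1], which extends the unregularized method of [2]. For linear costs, $\tilde O(1/\epsilon)$ iterations of linear work were achieved through area convexity [7], and later by entropic extragradient methods [8, 9]. Accelerated dual and primal-dual methods have bounds with an additional factor $\sqrt n$ on square problems [10, 11]. For general convex objectives, Mirror Sinkhorn [12] needs $\tilde O(1/\epsilon^2)$ iterations and bounded gradients. Augmented Lagrangian solvers for group-quadratic regularizers appear in [13]. We know of no earlier $\tilde O(1/\epsilon)$ bound for the class of [1].

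Our method draws on several known ideas. It is an extragradient scheme with an entropic potential [14], analyzed through relative smoothness [15]. Clipped dual steps scaled by the marginals occur in [8], and diagonal stepsizes in [16]. One-sided bounds on gradients play a similar role in packing linear programs [17].

Our lower bounds use resisting oracles [18]. Chain constructions for proximal oracles are due to Woodworth and Srebro [19], and Theorem 3(b) adapts theirs. The simulation argument for randomized methods is standard [19, 20]. The lower bounds for affinely constrained problems in [21] hide the constraint matrix, and those for mismatched geometries in [22] concern local oracles. In our setting the constraints are known and the oracle is global, with unrestricted stepsizes. Theorems 2 and 3(a) therefore need different constructions.

### Notation

Norms of matrices are taken entrywise, as are the product $\odot$, division, $\exp$ and the positive part $[\cdot]_+$. The map $\operatorname{clip}_I$ projects each entry onto the interval $I$, and $\iota_K$ is the indicator function of $K$. For a set $E$ of indices, $X(E)$ is the sum of the entries of $X$ in $E$. We write $\mathcal AX=(X\mathbf 1_n,X^\top\mathbf 1_m)$ and $b=(p,q)$, so that $\mathcal A^*(u,v)=u\mathbf 1_n^\top+\mathbf 1_mv^\top$. The residual is $\operatorname{res}(X)=\|\mathcal AX-b\|_1$, and $\Pi$ is the orthogonal projection onto $\ker\mathcal A$.

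## 2 Regularized Optimal Transport

Throughout, $h$ is closed and convex, and finite at some feasible point of (1). We set
$$f=\langle C,\cdot\rangle+h+\iota_{\mathbb R_+^{m\times n}},$$
and let $X^\star$ be a solution of (1), with value $f^\star$.

**Definition 2.1** ([1]). The regularizer $h$ is *sparsity promoting* if replacing any set of entries of any matrix by zeros never increases $h$.

Examples are the quadratic penalty, the group lasso with arbitrary groups, and the indicator function of any system of linear inequalities $\langle B_l,[X]_+\rangle\le1$ with $B_l\ge0$.

Given a scale $R>0$, we call $X$ an *$\epsilon$-solution* if

$$
f(X)+R\operatorname{res}(X)\le f^\star+R\epsilon. \tag{2}
$$

If (1) has optimal dual potentials bounded by $R/2$, then $f(X)\ge f^\star-\frac R2\operatorname{res}(X)$. In that case (2) gives $\operatorname{res}(X)\le2\epsilon$ and $|f(X)-f^\star|\le R\epsilon$. Corollary 3.2 gives guarantees that do not involve potentials.

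For a matrix $\Gamma$ of positive stepsizes, define
$$
\operatorname{prox}^\Gamma_f(Y)=\arg\min_X\ f(X)+\sum_{ij}\frac{(X_{ij}-Y_{ij})^2}{2\Gamma_{ij}}.
$$
An *entrywise method* knows $C,p,q,R,\epsilon$ and learns about $h$ only through calls to $\operatorname{prox}^\Gamma_f$ or $\operatorname{prox}^\Gamma_h$. It chooses $Y$ and $\Gamma$ adaptively, and may perform any computation between calls. A *scalar method* is one in which each $\Gamma$ has equal entries $\rho$, giving the usual operator $\operatorname{prox}_{\rho f}$. The value of $\rho$ may change from call to call.

### 2.1 Douglas-Rachford splitting for OT

Let $\mathcal X=\{X:\mathcal AX=b\}$. RDROT is the scalar method
$$
X_{k+1}=\operatorname{prox}_{\rho f}(Y_k),\qquad Y_{k+1}=Y_k+\operatorname{proj}_{\mathcal X}(2X_{k+1}-Y_k)-X_{k+1}.
$$
Here and below, $\bar X_k=(X_1+\dots+X_k)/k$. The classical ergodic estimate [23] takes the following form.

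**Proposition 2.2.** *Let the marginals be uniform, $Y_0=pq^\top$ and $\rho=1/(2Rn\sqrt m)$. Then $\bar X_k$ is an $\epsilon$-solution for all $k\ge2\sqrt m/\epsilon$, whether or not $h$ is sparsity promoting.*

## 3 Entrywise stepsizes for regularized OT

The first part of the next lemma is the composition rule of [1] for matrix stepsizes. The second part drives our analysis.

**Lemma 3.1.** *If $h$ is sparsity promoting, then*
$$
\operatorname{prox}^\Gamma_f(Y)=\operatorname{prox}^\Gamma_h\big([Y-\Gamma\odot C]_+\big)\qquad\text{and}\qquad 0\le\operatorname{prox}^\Gamma_f(Y)\le[Y]_+ .
$$

Our method keeps a dual vector $w_k\in\mathbb R^{m+n}$ and a positive matrix $W_k$, which sets both the proximal center and the stepsizes. With $W_0=pq^\top$, $w_0=0$ and $\rho=1/(15R)$, it reads

$$
\begin{aligned}
\tilde w_k&=\operatorname{clip}_{[-R,R]}\big(w_k+R(1-\mathcal AW_k/b)\big),\\
X_{k+1}&=\operatorname{prox}^{\rho W_k}_h\big(W_k\odot[1+\rho(\mathcal A^*\tilde w_k-C)]_+\big),\\
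w_{k+1}&=\operatorname{clip}_{[-R,R]}\big(w_k+R(1-\mathcal AX_{k+1}/b)\big),\\
W_{k+1}&=W_k\odot\exp(X_{k+1}/W_k-1).
\end{aligned}\tag{3}
$$

Besides one proximal call, an iteration consists of entrywise operations and row and column sums. These take $O(mn)$ work and $O(\log n)$ parallel depth. For the two main examples of [1], the call $X=\operatorname{prox}_h^\Gamma(Y)$ with $Y\ge0$ is simple.

**Quadratic Regularization** For $h=\frac\alpha2\|\cdot\|_F^2$, we have $X=Y/(1+\alpha\Gamma)$.

**Group Lasso Regularization** Let $h(X)=\lambda\sum_g\|X_g\|_F$ with disjoint groups. If $\|Y_g/\Gamma_g\|_F\le\lambda$, then $X_g=0$. Otherwise $X_g=tY_g/(t+\lambda\Gamma_g)$, where $t>0$ solves the monotone scalar equation $\|Y_g/(t+\lambda\Gamma_g)\|_F=1$.

### 3.1 Rate of convergence

**Theorem 1.** *Let $C\ge0$ and let $h$ be sparsity promoting. For all marginals, all $R>0$ and all $k\ge1$, the iterates of (3) satisfy*
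$$
f(\bar X_k)+R\operatorname{res}(\bar X_k)\le f^\star+\frac{R\,(1+15\ln m)}{k}.
$$

The weighted quadratic term in (3) can stand in for a relative entropy as long as no entry grows by a large factor. Entries may shrink by any amount. A general convex regularizer can force an entry to grow without limit, but Lemma 3.1 gives $X_{k+1}\le\frac{17}{15}W_k$, however steep $h$ is.

**Selection of the scale** The only parameter of (3) is $R$. It can be read off from a Lipschitz constant or found by bisection.

**Corollary 3.2.** *Let $C\ge0$, let $h$ be sparsity promoting, and let $m\ge2$.*

*(a) Suppose that $f$ is $\Lambda$-Lipschitz in the $\ell_1$ norm on $\mathbb R_+^{m\times n}$. Then $\lceil2\Lambda(1+15\ln m)/\delta\rceil$ iterations and one rounding step give an exactly feasible plan of value at most $f^\star+\delta$.*

*(b) Suppose only that a bound $\Delta\ge f^\star-f(0)$ is known. For $0<\epsilon\le1$ and $0<\delta\le\Delta/4$, a total of*
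$$O\big(\epsilon^{-1}\log m\cdot\log\log(\Delta/\delta)\big)$$
*iterations gives $X\ge0$ with $\operatorname{res}(X)\le2\epsilon$ and $f(X)\le f^\star+\delta$.*

Part (a) applies to the group lasso with disjoint groups, with $\Lambda=\|C\|_\infty+\lambda$. In part (b), the size of the cost and the strength of the regularizer enter only through a double logarithm.

## 4 Lower bounds

In this section the marginals are uniform and $C=0$. There is an absolute constant $c>0$ such that the following two theorems hold for all $12\le m\le n$, $0<\epsilon\le c$ and $R>0$.

### Scalar stepsizes

**Theorem 2.** *Consider scalar methods that return an $\epsilon$-solution for every sparsity promoting $h$.*

*(a) A deterministic method needs at least $\lfloor c\min\{n,\sqrt m/\epsilon\}\rfloor$ calls in the worst case.*

*(b) A randomized method that makes up to $n$ simultaneous calls per round, and succeeds with probability at least $1/2$, needs at least $\lfloor c\min\{n^{1/7},\sqrt m/\epsilon\}\rfloor$ rounds in the worst case.*

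The regularizer hides a sequence of constraints on a few large entries of the plan. The constraints can be relaxed by moving mass between columns that are spread over $\Theta(m)$ rows. Such a move violates the marginals, but spreading makes it $\sqrt m$ times shorter in the Frobenius norm. The proximal operator therefore moves enough mass to switch off all later constraints, and each call reveals only one of them.

### Entrywise stepsizes

**Theorem 3.** *Consider deterministic entrywise methods.*

*(a) A method that returns an $\epsilon$-solution for every convex $h$ needs at least $\lfloor c\min\{\sqrt n,\sqrt m/\epsilon\}\rfloor$ calls in the worst case.*

*(b) A method that returns an $\epsilon$-solution for every sparsity promoting $h$ needs at least $\lfloor c\min\{\sqrt n,1/\epsilon\}\rfloor$ calls in the worst case.*

In part (a), the adversary places the large entries where the stepsizes are small, and the spread-out mass where they are large.

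The regularizers in Theorems 2(a) and 3(a) are indicator functions of polyhedra. These two bounds therefore apply to any accuracy criterion that asks for a finite objective value and a residual of at most $\epsilon$. All the lower bounds concern general-purpose methods. They do not limit an algorithm designed for one particular regularizer.

## 5 Conclusions

Every convex sparsity promoting regularizer can be handled in a number of proximal steps that is logarithmic in the size of the problem. This requires entrywise stepsizes, and for deterministic methods it fails on general convex regularizers. In the other three cases of the table, and in the ranges stated there, Douglas-Rachford splitting is already optimal.

Our guarantees concern exact proximal steps and averaged iterates, which are in general dense. We have not tested (3) numerically. The randomized complexity of scalar methods on square problems remains open: at fixed small accuracy it lies between the orders $n^{1/7}$ and $n^{1/2}$.

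## References

[1] J. Lindbäck, Z. Wang, M. Johansson. Bringing regularized optimal transport to lightspeed: a splitting method adapted for GPUs. arXiv:2305.18483, 2023.

[2] V. V. Mai, J. Lindbäck, M. Johansson. A fast and accurate splitting method for optimal transport: analysis and implementation. ICLR, 2022.

[3] M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NeurIPS, 2013.

[4] J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.

[5] N. Courty, R. Flamary, D. Tuia, A. Rakotomamonjy. Optimal transport for domain adaptation. IEEE TPAMI, 2017.

[6] M. Blondel, V. Seguy, A. Rolet. Smooth and sparse optimal transport. AISTATS, 2018.

[7] A. Jambulapati, A. Sidford, K. Tian. A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport. NeurIPS, 2019.

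[8] G. Li, Y. Chen, Y. Huang, Y. Chi, H. V. Poor, Y. Chen. Fast computation of optimal transport via entropy-regularized extragradient methods. arXiv:2301.13006, 2023.

[9] M. X. Burns, J. Liang. Log-averaged mirror prox for fast, large-scale optimal transport in linear space. arXiv:2511.11359.

[10] T. Lin, N. Ho, M. I. Jordan. On efficient optimal transport: an analysis of greedy and accelerated mirror descent algorithms. ICML, 2019.

[11] A. Chambolle, J. P. Contreras. Accelerated Bregman primal-dual methods applied to optimal transport and Wasserstein barycenter problems. SIAM J. Math. Data Sci., 2022.

[12] M. Ballu, Q. Berthet. Mirror Sinkhorn: fast online optimization on transport polytopes. ICML, 2023.

[13] L. Yang, L. Liang, H. T. M. Chu, K.-C. Toh. A corrected inexact proximal augmented Lagrangian method with a relative error criterion for a class of group-quadratic regularized optimal transport problems. arXiv:2311.01976, 2023.

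[14] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.

[15] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. Math. Oper. Res., 2017.

[16] T. Pock, A. Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. ICCV, 2011.

[17] Z. Allen-Zhu, L. Orecchia. Nearly linear-time packing and covering LP solvers. Math. Program., 2019.

[18] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[19] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[20] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. JMLR, 2020.

[21] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program., 2021.

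[22] T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[23] B. He, X. Yuan. On the $O(1/n)$ convergence rate of the Douglas-Rachford alternating direction method. SIAM J. Numer. Anal., 2012.

## A Proofs of the upper bounds

### A.1 Proof of Proposition 2.2

Fix $w$ with $\|w\|_\infty\le R$. Put $y_k=Y_k-X^\star-\rho\mathcal A^*w$ and $x=X_{k+1}-X^\star$. Since $(Y_k-X_{k+1})/\rho\in\partial f(X_{k+1})$,
$$
\rho\big(f(X_{k+1})-f^\star+\langle w,b-\mathcal AX_{k+1}\rangle\big)\le\langle y_k-x,x\rangle=\tfrac14\big(\|y_k\|_F^2-\|2x-y_k\|_F^2\big).
$$
The update reads $y_{k+1}=\frac12y_k+\frac12(2\Pi-I)(2x-y_k)$, and $2\Pi-I$ is an isometry. By convexity of the squared norm, the right-hand side above is at most $\frac12(\|y_k\|_F^2-\|y_{k+1}\|_F^2)$. Moreover,
$$\|y_0\|_F^2=\|pq^\top-X^\star\|_F^2+\rho^2\|\mathcal A^*w\|_F^2\le1/n+4\rho^2R^2mn=2/n.$$
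Summing, applying Jensen's inequality and maximizing over $w$ gives $f(\bar X_k)-f^\star+R\operatorname{res}(\bar X_k)\le1/(\rho nk)=2R\sqrt m/k$. ∎

### A.2 Proof of Lemma 3.1

Let $V=Y-\Gamma\odot C$. Both proximal points are non-negative and vanish wherever $V\le0$, since zeroing an offending entry would strictly decrease the respective objective. On matrices with these two properties the objectives differ by a constant. This proves the identity.

If $0\le X'\le X$, then $X'$ is a convex combination of copies of $X$ with some entries zeroed. Hence $h$, and also $f$, is non-decreasing on $\mathbb R^{m\times n}_+$. An entry of $\operatorname{prox}_f^\Gamma(Y)$ above $[Y_{ij}]_+$ could thus be lowered with a strict gain. ∎

### A.3 Proof of Theorem 1

Fix $k$ and write
$$S=X_{k+1}/W_k-1,\qquad r_0=\mathcal AW_k,\qquad r_1=\mathcal AX_{k+1},\qquad \sigma=\langle W_k,S\odot S\rangle .$$
By Lemma 3.1, $X_{k+1}=\operatorname{prox}_f^{\rho W_k}(W_k\odot(1+\rho\mathcal A^*\tilde w_k))$ and $S\le2\rho R<\frac12$.

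*The primal step.* The optimality condition is $\mathcal A^*\tilde w_k-S/\rho\in\partial f(X_{k+1})$. It gives
$$
f(X_{k+1})-f^\star+\langle\tilde w_k,b-r_1\rangle\le\rho^{-1}\langle S,X^\star-X_{k+1}\rangle .
$$
Let $H_k=\sum_{ij}\big(X^\star\ln(X^\star/W_k)-X^\star+W_k\big)_{ij}\ge0$. The update of $W_k$ yields $H_k-H_{k+1}=\langle X^\star,S\rangle-\langle W_k,e^S-1\rangle$. Also $\langle S,X_{k+1}\rangle=\langle W_k,S\rangle+\sigma$. Since $e^s-1-s\le\frac35s^2$ for all $s\le\frac12$,
$$
\langle S,X^\star-X_{k+1}\rangle=H_k-H_{k+1}+\langle W_k,e^S-1-S\rangle-\sigma\le H_k-H_{k+1}-\tfrac25\sigma .
$$
Therefore
$$
f(X_{k+1})-f^\star+\langle\tilde w_k,b-r_1\rangle\le15R(H_k-H_{k+1})-6R\sigma. \tag{4}
$$

*The dual step.* With $\|w\|_b^2=\sum_ib_iw_i^2$, define the convex function
$$
\phi(r)=\max_{\|w\|_\infty\le R}\ \langle w,b-r\rangle-\frac1{2R}\|w-w_k\|_b^2 .
$$
The maximizer is $\operatorname{clip}_{[-R,R]}(w_k+R(1-r/b))=-\nabla\phi(r)$. It equals $\tilde w_k$ at $r_0$ and $w_{k+1}$ at $r_1$. Also $\phi(b)=0$.

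The function $\phi$ is separable. Its $i$th term has second derivative at most $R/b_i$ almost everywhere, and is affine for $r_i\ge3b_i$, where the clipping is active. So the second derivative is at most $3R/r_i$, and $3R\sum_ir_i\ln r_i-\phi(r)$ is convex for $r\ge0$. Using $\ln t\le t-1$, and then the Cauchy-Schwarz inequality in each row and column, we get
$$
\phi(r_1)-\phi(r_0)+\langle\tilde w_k,r_1-r_0\rangle\le3R\sum_i\frac{(r_{1,i}-r_{0,i})^2}{r_{0,i}}\le6R\sigma .
$$
Convexity gives $\phi(r_0)\le\phi(b)+\langle\tilde w_k,b-r_0\rangle$. Adding the two inequalities,
$$
\phi(r_1)\le\langle\tilde w_k,b-r_1\rangle+6R\sigma. \tag{5}
$$
The problem defining $\phi(r_1)$ is strongly concave, so for every $\|w\|_\infty\le R$,
$$
\phi(r_1)\ge\langle w,b-r_1\rangle-\frac1{2R}\|w-w_k\|_b^2+\frac1{2R}\|w-w_{k+1}\|_b^2. \tag{6}
$$

*Summation.* Combining (4), (5) and (6),
$$
f(X_{k+1})-f^\star+\langle w,b-\mathcal AX_{k+1}\rangle\le15R(H_k-H_{k+1})+\frac{\|w-w_k\|_b^2-\|w-w_{k+1}\|_b^2}{2R}.
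$$
The quantity $H_0$ is the mutual information of the coupling $X^\star$, so $H_0\le\ln m$. Further, $\|w\|_b^2\le2R^2$. Summing, applying Jensen's inequality and maximizing over $w$ proves the theorem. ∎

### A.4 Proof of Corollary 3.2

(a) By [4, Lemma 7], any $X\ge0$ can be rounded in $O(mn)$ operations to a feasible plan at $\ell_1$ distance at most $2\operatorname{res}(X)$. Apply Theorem 1 with $R=2\Lambda$.

(b) Let $L=\lceil\log_2(\Delta/\delta)\rceil$ and $R_i=2^i\delta/\epsilon$ for $0\le i\le L$. Let $X^i$ be the $\epsilon$-solution at scale $R_i$ given by Theorem 1, and let $e_i$ be its residual. Since $f\ge f(0)$, we have $e_L\le\epsilon+\Delta/R_L\le2\epsilon$. If $e_0\le2\epsilon$, return $X^0$.

Otherwise, bisection with $O(\log L)$ runs finds $i$ with $e_i>2\epsilon\ge e_{i+1}$. Choose $t\in[0,1]$ with $te_i+(1-t)e_{i+1}=2\epsilon$, and return $X=tX^i+(1-t)X^{i+1}$. Then $\operatorname{res}(X)\le2\epsilon$ and
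$$
f(X)-f^\star\le tR_i(\epsilon-e_i)+2(1-t)R_i(\epsilon-e_{i+1})\le2R_i\epsilon-R_i\big(te_i+(1-t)e_{i+1}\big)=0.\qquad∎
$$

## B Proofs of the lower bounds

### B.1 Preliminaries

We work with $P=nX$ and $F(P)=(n/R)f(P/n)$. Feasible plans then have column sums $1$ and row sums $n/m$. An $\epsilon$-solution satisfies
$$
F(P)-F^\star+\|P^\top\mathbf 1-\mathbf 1\|_1\le\epsilon n. \tag{7}
$$

If $f$ is closed, convex and non-decreasing on $\mathbb R_+^{m\times n}$, it arises from the convex sparsity promoting regularizer $h(X)=f([X]_+)$. For this $h$ we have $\operatorname{prox}_h^\Gamma(Y)=\operatorname{prox}_f^\Gamma([Y]_+)-[-Y]_+$. In B.4 we take $h=f$. So it suffices to consider calls to the proximal operator of $F$.

Each proof defines an integer $T$, which we may assume positive, and shows that $T-1$ calls or rounds are not enough. When $F=\iota_K$, the output must lie in $K$ and is its own projection. We then treat the output as a $T$th query, and show that the $T$th answer has $\|P^\top\mathbf 1-\mathbf 1\|_1>\epsilon n$.

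Both parts of Theorem 2 use the following layout. Let $s=\lfloor m/3\rfloor\ge m/5$ and $d=\lfloor n/10\rfloor\ge n/20$.

- Columns $1,\dots,d$ are *choice columns*. Column $j$ has two *choice entries*, in rows $s+r$ and $2s+r$, where $r=1+(j\bmod s)$.
- The next $d$ columns are *diffuse*. Their entries in rows $1,\dots,s$ are the *diffuse entries*.
- The remaining columns are *free*.

Let $K_0$ be the set of $P\ge0$ whose choice entries are at most $1$, and which vanish outside the choice entries, the diffuse entries and the free columns.

Put $1$ on either choice entry of each choice column, and $1/s$ on every diffuse entry. Each row then carries at most $\lceil d/s\rceil\le\max\{1,2d/s\}\le n/m$. Spreading the missing row masses evenly over the free columns gives a feasible plan in $K_0$. We call these the *reference plans*.

### B.2 Proof of Theorem 2(a)

Let $\eta=400\epsilon\le1$, $B=\lceil\eta d/\sqrt s\rceil$ and $T=\lfloor d/(16B)\rfloor$. Then $T\ge\lfloor\min\{d,\sqrt s/\eta\}/32\rfloor$.

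*The instance.* The adversary chooses disjoint sets $S_1,\dots,S_T$ of $B$ diffuse columns each. It also chooses sets $E_1,\dots,E_T$ of $B$ choice entries each, using no column twice. Write $U_l=S_1\cup\dots\cup S_l$. Let $K_k$ be the set of $P\in K_0$ for which some probability vector $z$ on the diffuse columns satisfies
$$
P_{ij}\le\frac{1-\eta+\eta dz_j}{s}\ \text{ on diffuse entries},\qquad \frac{P(E_l)}B\le2z(U_{l-1})+z(S_l)\ \text{ for }l\le k. \tag{8}
$$
The instance is $F=\iota_{K_T}$. The set $K_T$ is a polyhedron, and lowering entries within $\mathbb R_+^{m\times n}$ preserves membership. It contains any reference plan that avoids the sets $E_l$, with $z$ uniform.

*The adversary.* Let $Y$ be the $k$th query and $\hat Y=\operatorname{clip}_{[0,1]}Y$. For each diffuse column define
$$
\phi_j(t)=\frac12\sum_{i\le s}\Big[Y_{ij}-\frac{1-\eta+\eta dt}{s}\Big]_+^2 .
$$
This function is convex, and $\phi_j'$ is Lipschitz with constant $\eta^2d^2/s\le B^2$.

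Let $S_k$ consist of the $B$ unused diffuse columns with the smallest $\phi_j'(0)$. In each unused choice column take the choice entry with the larger value of $\hat Y$, and let $E_k$ consist of the $B$ largest of these. The answer is the projection $P$ of $Y$ onto $K_k$. Let $z$ be an associated vector in (8). We claim that
$$
\hat Y(E_k)/B\le2z(U_k). \tag{9}
$$

This is clear if $z(U_k)=1$, so suppose that $z_{j'}>0$ for some $j'\notin U_k$. Minimizing over the diffuse entries replaces their part of $\frac12\|P-Y\|_F^2$ by $\sum_j\phi_j(z_j)$ plus a constant. What remains is a smooth convex problem with linear constraints. Let $\lambda\ge0$ be the multiplier of the constraint $l=k$.

For $e\in E_k$, the optimality conditions give
$$P_e=\operatorname{clip}_{[0,1]}(Y_e-\lambda/B)\ge\hat Y_e-\lambda/B.$$
For $j\in S_k$, they give
$$
\phi_j'(z_j)-\lambda\ \ge\ \phi_{j'}'(z_{j'})\ \ge\ \phi_{j'}'(0)\ \ge\ \phi_j'(0).
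$$
Hence $z_j\ge\lambda/B^2$, and $z(S_k)\ge\lambda/B$. Therefore
$$\hat Y(E_k)/B\le P(E_k)/B+\lambda/B\le2z(U_{k-1})+2z(S_k),$$
which is (9).

In the choice columns that are still unused, the choice entries of $P$ equal those of $\hat Y$. By the selection of $E_k$ and (9), each is at most $2z(U_k)$. So $(P,z)$ satisfies every later constraint in (8), however it is chosen. Since $K_T\subseteq K_k$, the answer $P$ is also the projection onto $K_T$.

*The residual.* Consider the $T$th answer. At least $15d/16$ choice columns and $15d/16$ diffuse columns are unused. If $z(U_T)<1/8$, each unused choice column has sum below $1/2$. If $z(U_T)\ge1/8$, the unused diffuse columns have a total deficit of at least $\eta(15d/16-7d/8)$. In both cases,
$$\|P^\top\mathbf 1-\mathbf 1\|_1\ge\eta d/16>\epsilon n.\qquad∎$$

### B.3 Proof of Theorem 2(b)

Let $T=\lfloor c\min\{n^{1/7},\sqrt m/\epsilon\}\rfloor$ and
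$$\eta=2560\epsilon,\qquad B=\frac d{2T},\qquad\theta=\frac1{16T},\qquad\pi=\frac{\epsilon B\theta}4 .$$
For small $c$ we have $\eta\le1$ and $32\eta^2T^2\le s$. Also $T\ge1$ forces $n\ge c^{-7}$.

*The instance.* Each choice column independently draws a uniform label in $\{1,\dots,2T\}$ and marks one of its two choice entries uniformly. Let $E_l$ be the set of marked entries with label $l$.

For $l\le T$ and diffuse $j$, draw independent Bernoulli variables $\xi_{lj}$ with mean $1/(4T)$. Let $U_l$ be the set of $j$ with $\xi_{ij}=1$ for some $i\le l$. Put $D_{lj}=4T\xi_{lj}-1$ for $j\notin U_{l-1}$, and $D_{lj}=0$ otherwise. We call $(E_l,\xi_l)$ the $l$th *link*.

Write $\kappa_j(\beta)=1+\eta\sum_l\beta_lD_{lj}$. For $P\in K_0$ define
$$
F_k(P)=\epsilon\sum_{e\text{ choice}}P_e^2+\min_\beta\Big\{\pi\|\beta\|_1+\sum_{(i,j)\text{ diffuse}}\big[P_{ij}-\kappa_j(\beta)/s\big]_+\Big\}.
$$
The minimum is over $\beta\in\mathbb R_+^k$ with $\|\beta\|_1\le1$ and
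$$
P(E_l)/B\le l\theta+2\sum_{i<l}\beta_i+\beta_l\qquad(l\le k). \tag{10}
$$
We set $F_k(P)=\infty$ if $P\notin K_0$ or no such $\beta$ exists. Each $F_k$ is closed, convex and non-decreasing. The instance is $F=F_T$. The reference plan on the unmarked entries shows that $F^\star\le\epsilon d$.

*A simulated run.* Fix the random bits of the method, and answer round $k$ using $F_k$. The queries of round $k$ then depend only on the links before $k$, and the output only on the links before $T$. For a query $(Y,\rho)$ put
$$
\hat Y=\operatorname{clip}_{[0,1]}\frac Y{1+2\epsilon\rho},\qquad g_j(t)=\frac1s\sum_{i\le s}\operatorname{clip}_{[0,1]}\frac{Y_{ij}-t/s}\rho .
$$
Each $g_j$ is non-increasing, takes values in $[0,1]$, and is $1/(\rho s)$-Lipschitz. With probability above $1/2$, all of the following hold.

1. $\frac34B\le|E_l|\le2B$ for $l\le2T$, $\sum_jD_{lj}^2\le8Td$ for $l\le T$, and $|U_T|\le d/2$.
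2. For every query of round $k$, every $k\le l\le T$ and every $t\in[0,1]$, we have $\eta|\sum_jD_{lj}g_j(t)|\le\pi$.
3. For every query of round $k$ and every $k<l\le T$, we have $\hat Y(E_l)\le\hat Y(E_k)+B\theta/2$.
4. If the output $P$ lies in $K_0$ and has mass $M$ in the choice columns with label at least $T$, then $P(E_T)\ge M/(2T+2)-B/16$.

Each item follows from Hoeffding's inequality. In item 2, condition on the links before $l$. The terms are then independent and centered, with range at most $4T$, and the allowed deviation $\pi/\eta$ is a constant times $d/T^2$. By monotonicity and continuity, $d+2$ values of $t$ suffice to approximate every vector $(g_j(t))_j$ within $1$ in $\ell_1$. This changes the sum by at most $4T\le\pi/(2\eta)$.

In item 3, the two sums have the same mean given the links before $k$. In item 4, the mean of $P(E_T)$ given the links before $T$ is $M/(2T+2)$. Altogether there are polynomially many events in $n$. Each fails with probability at most $2\exp(-c'n/T^6)\le2\exp(-c'n^{1/7})$, for an absolute $c'>0$. A union bound applies when $c$ is small. We assume items 1–4 from now on.

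*The simulated run is the true run.* Consider a query of round $k$, with solution $(P,\beta)$ for $F_k$. After minimizing over the diffuse entries, the proximal objective is smooth. Its derivative in $\beta_l$ is
$$
\partial_l=\pi-\eta\sum_jD_{lj}\,g_j(\kappa_j(\beta)).
$$
Extend $\beta$ by zeros. For $l>k$, the vector $D_l$ is supported outside $U_k$, where $\kappa_j(\beta)=1-\eta\|\beta\|_1$. So $\partial_l\ge0$ by item 2, and $(P,\beta)$ stays optimal when the variables $\beta_l\ge0$, $l>k$, are added. It remains to check (10) for $l>k$.

If $\|\beta\|_1=1$, this follows from $|E_l|\le2B$. Otherwise the multiplier $\lambda$ of the constraint $l=k$ satisfies $\lambda\le\partial_k$. On the support of $D_k$ we have $\kappa_j(\beta)=t+\eta\beta_kD_{kj}$, with $t=1-\eta\sum_{i<k}\beta_i$. Items 1 and 2 give
$$\lambda\le2\pi+\frac{8Td\eta^2}{\rho s}\beta_k .$$
The objective has curvature $2\epsilon+1/\rho$ in each choice entry, and $|E_k|\le2B$. Hence
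$$
\frac{\hat Y(E_k)-P(E_k)}B\le\frac{2\lambda}{B(2\epsilon+1/\rho)}\le\frac{2\pi}{B\epsilon}+\frac{32\eta^2T^2}s\beta_k\le\frac\theta2+\beta_k .
$$
For $l>k$, item 3 and (10) now yield
$$P(E_l)/B=\hat Y(E_l)/B\le(k+1)\theta+2\|\beta\|_1,$$
as required.

*The output fails.* Suppose that the output $P$ satisfies (7), and let $\beta$ attain the minimum in $F(P)$. Then $F(P)+\|P^\top\mathbf 1-\mathbf 1\|_1\le40\epsilon d$. Each diffuse column outside $U_T$ contributes at least $\eta\|\beta\|_1$ to the left-hand side. So $\|\beta\|_1\le1/32$, and (10) gives $P(E_T)\le B/8$.

On the other hand, $M\ge\frac34(T+1)B-40\epsilon d\ge\frac12(T+1)B$. Item 4 then gives $P(E_T)\ge3B/16$, a contradiction. Averaging over the random bits shows that the method fails with probability above $1/2$ on some fixed instance. ∎

### B.4 Proof of Theorem 3(a)

Let $\eta=6\epsilon\le1/4$ and
$$T=\Big\lfloor\min\Big\{\sqrt{n/320},\ \frac{\sqrt m}{1200\eta}\Big\}\Big\rfloor,\qquad \mu=\frac n{320T}\ge T.$$

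*The instance.* Let $\bar P$ have all entries $1/m$. The adversary chooses matrices $A_l\in\ker\mathcal A$ and $D_l$. Let $K_k$ be the set of matrices $\bar P+\sum_{l\le k}(t_lA_l+\beta_lD_l)$ with
$$
t\in[0,1]^k,\qquad\beta\ge0,\qquad\|\beta\|_1\le1,\qquad t_l+\beta_l+2\sum_{i<l}\beta_i\ge1\quad(l\le k). \tag{11}
$$
The instance is $F=\iota_{K_T}$. We check below that its elements are non-negative. The choice $t=\mathbf 1$, $\beta=0$ then gives a feasible plan.

Let $(Y_k,\Gamma_k)$ be the $k$th query. Its answer $P_k$ will be the projection of $Y_k$ onto $K_k$ in the norm $\|P\|_\omega^2=\sum\omega_{ij}P_{ij}^2$, where $\omega=1/\Gamma_k$. Put $G_k=(P_k-Y_k)/\Gamma_k$. At query $k$, let $\mathcal L$ be the list of the $3k-2$ matrices
$$
\omega\odot(\bar P-Y_k),\qquad\text{and}\qquad G_l,\ \ \omega\odot A_l,\ \ \omega\odot D_l\quad(l<k).
$$
Call the $\lfloor mn/4\rfloor\ge mn/5$ entries with the largest $\omega$ *stiff*, and the others *soft*. Let $\bar\omega$ be the smallest value of $\omega$ on a stiff entry.

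*Choice of $D_k$.* Let $J_k$ be the set of columns with at least $m/2$ soft entries, so that $|J_k|\ge n/2$. For $\zeta\in\mathbb R^{J_k}$, let $D(\zeta)$ spread the amount $\eta(\zeta_j-1)$ evenly over the soft entries of column $j\in J_k$, and be zero elsewhere. The polytope
$$
\Big\{\zeta\in[0,16T]^{J_k}:\ \textstyle\sum_j\zeta_j=|J_k|,\ \ D(\zeta)\perp\mathcal L\Big\}
$$
contains $\mathbf 1$. Take a vertex $\zeta^k$ and set $D_k=D(\zeta^k)$.

At most $3T$ coordinates of a vertex lie strictly between their bounds. So $\zeta^k$ has at most $3T+n/(16T)\le n/(8T)$ non-zero coordinates. Furthermore,
$$
D_k\ge-\frac1{2m},\qquad\|D_k\|_\omega^2\le\bar\omega\,\frac{2\eta^2}m\sum_j(\zeta_j^k)^2\le\frac{32\,\bar\omega\,\eta^2Tn}m. \tag{12}
$$

*Choice of $A_k$.* We construct a matrix $Z_k\ge0$ of total mass $\mu$. Call a column *full* if its sum in $\sum_{l<k}Z_l$ exceeds $1/16$, and a row full if its sum exceeds $n/(16m)$. At most $n/20$ columns and $m/20$ rows are full. So the set $\mathcal E$ of stiff entries outside full rows and columns has at least $mn/10$ elements. Let $Z'_k$ spread the mass $\mu$ evenly over $\mathcal E$. Then $Z_k'\le1/(32Tm)$.

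Consider the matrices $Z\ge0$ supported on $\mathcal E$, with total mass $\mu$, column sums at most $1/16$, row sums at most $n/(16m)$, and
$$\Pi(Z-Z_k')\perp\mathcal L\cup\{\omega\odot D_k\}.$$
They form a polytope that contains $Z_k'$. Take a vertex $Z_k$ and set $A_k=\Pi(Z_k-Z_k')$. There are at most $3T$ equations and at most $32\mu$ tight row and column constraints. So $Z_k$ has at most $35\mu$ non-zero entries.

On a matrix of total mass zero, $\Pi$ subtracts the row and column means. Hence
$$
(A_k)_{ij}\ge(Z_k)_{ij}-\frac1{32Tm}-\frac{(Z_k^\top\mathbf 1)_j}m-\frac{(Z_k\mathbf 1)_i}n. \tag{13}
$$
The matrix $\sum_lZ_l$ has column sums at most $1/8$ and row sums at most $n/(8m)$. So $\sum_lt_lA_l\ge-9/(32m)$ for $t\in[0,1]^T$. With (12), this shows that $K_T\subseteq\mathbb R_+^{m\times n}$.

Inequality (13) also gives $A_k\ge Z_k-1/(6m)$. Since $m\ge12$, the entries of $A_k$ on the support of $Z_k$ sum to at least $\mu/2$. These entries are stiff, so the Cauchy-Schwarz inequality, (12) and the choice of $T$ give
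$$
\|A_k\|_\omega^2\ge\frac{\bar\omega\mu}{140}=\frac{\bar\omega n}{44800\,T}\ge\|D_k\|_\omega^2. \tag{14}
$$

*Consistency.* Let $(t,\beta)$ represent $P_k$. By orthogonality, the variables $t_k$ and $\beta_k$ enter $\|P-Y_k\|_\omega^2$ only through $t_k^2\|A_k\|_\omega^2+\beta_k^2\|D_k\|_\omega^2$. If $\|\beta\|_1<1$ and $t_k>\beta_k$, then by (14) a small transfer from $t_k$ to $\beta_k$ would reduce the distance while preserving (11). So $\|\beta\|_1=1$ or $t_k\le\beta_k$. In both cases, (11) gives
$$\|\beta\|_1\ge\tfrac12 .$$
Thus $(t,\beta)$, extended by zeros, satisfies all later constraints, and $P_k\in K_T$.

For $P\in K_T$, let $P'\in K_k$ be obtained by dropping the terms with $l>k$. Those terms are orthogonal to $G_k$, so $\langle G_k,P-P_k\rangle=\langle G_k,P'-P_k\rangle\ge0$. Hence $P_k$ is also the projection onto $K_T$.

*The residual.* The union $U$ of the supports of the $\zeta^l$ has at most $n/8$ elements. In $P_T$, the columns outside $U$ have total deficit
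$$\eta\sum_l\beta_l|J_l\setminus U|\ge\frac{3\eta n}{16}>\epsilon n.\qquad∎$$

### B.5 Proof of Theorem 3(b)

Let $T=\lfloor\min\{\sqrt{n/6},1/(25\epsilon)\}\rfloor$, $B=\lfloor n/T\rfloor\ge6T$ and $\tau=B/6$. Fix $T$ disjoint blocks of $B$ columns. For a matrix $P$, let $x\in\mathbb R^n$ hold the column sums of its first $\lfloor m/2\rfloor$ rows, and $x'$ those of the other rows. The adversary chooses $e_k\in[-1,1]^n$ supported on block $k$, and for $P\ge0$ we set
$$
2F(P)=\|P\|_1+|\langle e_1,x\rangle-\tau|+\sum_{l<T}\big|\langle e_l,x'\rangle+\langle e_{l+1},x\rangle\big| .
$$
The absolute values involve disjoint sets of entries, with coefficients in $[-1,1]$. So $F$ is convex and non-decreasing.

For the $k$th query put $\hat Y_k=[Y_k-\Gamma_k/2]_+$, which is the proximal point for the term $\frac12\|P\|_1$ alone. Let $\hat Y_T$ be the output. Once $\hat Y_k$ is known, consider the vectors in $[-1,1]^n$, supported on block $k$, that are orthogonal to $\mathbf 1$ and to the vectors $x,x'$ of $\hat Y_1,\dots,\hat Y_k$. Let $e_k$ be a vertex of this polytope. There are at most $2T+1\le B/2$ equations, so $\|e_k\|_2^2\ge B/2$.

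The proximal problem separates over the disjoint sets of entries. The terms with $l\ge k$ vanish at $\hat Y_k$, so the $k$th answer equals $\hat Y_k$ on their entries. It therefore depends only on $e_1,\dots,e_k$, and the adversary is consistent.

Let $\alpha=\lfloor m/2\rfloor/m\in[\frac13,\frac12]$. Take $x=\alpha\mathbf 1+\tau\sum_ke_k/\|e_k\|_2^2\in[0,1]^n$ and $x'=\mathbf 1-x$, each spread evenly over its rows. This plan is feasible and makes all absolute values vanish, so $F^\star=n/2$.

The output $P$ has $\langle e_T,x\rangle=0$, and hence
$$
\tau=\big(\tau-\langle e_1,x\rangle\big)+\sum_{l<T}\Big(\langle e_l,x+x'-\mathbf 1\rangle-\langle e_l,x'\rangle-\langle e_{l+1},x\rangle\Big).
$$
With $r=\|P^\top\mathbf 1-\mathbf 1\|_1$, the absolute values in $2F(P)$ thus sum to at least $\tau-r$. Also $\|P\|_1\ge n-r$. It follows that
$$F(P)-F^\star+r\ge\frac\tau2\ge\frac n{24T}>\epsilon n,$$
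so (7) fails. ∎
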